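# A short proof of the asymptotic stability of multiplicative update algorithms

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la stabilité asymptotique des mises à jour multiplicatives*

**Abstract**

Badeau, Bertin and Vincent stated that a local minimum under non-negativity constraints is asymptotically stable for multiplicative updates, provided that a reduced Hessian is positive definite and the exponent step size is below an explicit bound. Their argument expands a specially designed Lyapunov function. We prove this stability under the same hypotheses and for the same range of step sizes, using the objective function itself, one Taylor formula and one mean value theorem. The original statement also asserts that the special Lyapunov function decreases. We show that this assertion is false, even for non-negative least squares in two variables, and we prove a corrected version.

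**Index Terms**

Multiplicative updates, asymptotic stability, Lyapunov functions, degenerate constraints, non-negative matrix factorization.

**Résumé**

Nous donnons une preuve courte du résultat de stabilité asymptotique de Badeau, Bertin et Vincent, sous les mêmes hypothèses, en prenant le critère lui-même comme fonction de Lyapunov. Nous montrons aussi que la fonction de Lyapunov initialement proposée peut croître, et nous la corrigeons.

## I. INTRODUCTION

Non-negative matrix factorization (NMF) approximates a data matrix by a product $WH$ of two non-negative matrices. It is called *supervised* when $W$ is known, and *unsupervised* otherwise. The updates of Lee and Seung [9] split the gradient of the objective into two non-negative parts and multiply each variable by their ratio. The same rule applies to general objectives on the non-negative orthant, and the ratio may be raised to a power $\eta$ that acts as a step size.

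Several kinds of convergence results are available for such algorithms:

- Majorization arguments show that the objective does not increase, for particular divergences and exponents [5], [9].
- Global results exist under further structure, such as convexity [4], modified updates [10] or regularization [12]. Over-relaxed variants are studied in [11].
- For a general objective, the main result of Badeau, Bertin and Vincent [1, Proposition 12] gives the asymptotic stability of a local minimum for all $\eta$ below an explicit bound $\eta^\star$. It allows *degenerate* constraints, where a variable and the corresponding partial derivative both vanish. The Jacobian of the update then has the eigenvalue 1, so linearization is inconclusive.

The argument in [1] is the only one that we know for this last result. It introduces a special function $V$, expands its variation over three classes of coordinates, and controls the resulting quadratic form by a matrix lemma. In this paper we dispense with all three steps. We show that the objective decreases locally except at fixed points, and that the minimum is an isolated fixed point.

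The tools are classical. The reading of the case $\eta=1$ as a rescaled gradient step is found in [9], [10]. Deducing attraction from descent and isolation is the idea of the capture theorem [2]; see [6] for majorization algorithms. A decrease inequality with a similar diagonal scaling is used in [3] for entropic gradient methods. Our contribution is to observe that this route reaches the whole interval $]0,\eta^\star[$ and covers degenerate constraints at no extra cost.

One clause of [1, Proposition 12] cannot be retained: the function $V$ need not decrease. We give a counterexample and a correction, neither of which is needed for the stability proof.

Section II fixes the setting, and section III presents the stability result. Section IV applies it to NMF, and section V treats the function $V$. Section VI concludes. The longer proofs are in the Appendix.

## II. THEORETICAL BACKGROUND

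### A. Optimization with non-negativity constraints

Throughout, $x\in\mathbb R_+^n$ is a local minimum of an objective $J$ on the orthant $\mathbb R_+^n$. Neighborhoods are relative to $\mathbb R_+^n$, and $\|\cdot\|$ is the Euclidean norm or the associated matrix norm.

**Assumption 1 (Splitting of the gradient).** Near $x$, the function $J$ is of class $C^2$ and $\nabla J=p-m$, where $p$ and $m$ are of class $C^1$. Moreover, $p_i(x)>0$ and $m_i(x)>0$ for all $i$.

This is the local form of Assumptions 1 and 2 of [1]. Since $x$ is a local minimum,

$$\nabla_iJ(x)\ge 0\quad\text{and}\quad x_i\,\nabla_iJ(x)=0\qquad\text{for all } i. \tag{1}$$

**Notation 1.** Let $I=\{i:\nabla_iJ(x)=0\}$. We write $[\cdot]_+$ for the sub-vector or principal sub-matrix indexed by $I$. An index $i\in I$ is *degenerate* if $x_i=0$.

**Assumption 2 (Second order condition).** The matrix $[\nabla^2J(x)]_+$ is positive definite.

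This is property (15) of [1].

### B. Multiplicative update algorithms

**Definition 1 (Multiplicative mapping).** For a step size $\eta>0$, the algorithm iterates the mapping $\phi$ given by

$$\phi_i(y)=y_i\left(\frac{m_i(y)}{p_i(y)}\right)^{\eta}. \tag{2}$$

Near $x$, this mapping is of class $C^1$ and takes values in $\mathbb R_+^n$, and

$$\phi(y)=y\iff y_i\,\nabla_iJ(y)=0\ \text{ for all } i. \tag{3}$$

In particular $\phi(x)=x$. The bound on the step size in [1] is

$$\eta^\star=\frac{2}{\|P\|},\qquad P=D\,\nabla^2J(x)\,D,\qquad D=\operatorname{diag}\left(\frac{x_i}{p_i(x)}\right)^{1/2}, \tag{4}$$

with $\eta^\star=+\infty$ when $P=0$.

## III. STABILITY ANALYSIS

### A. Stability definitions

**Definition 2 (Asymptotic stability).** A fixed point $x$ is *Lyapunov stable* if, for every neighborhood of $x$, all orbits starting close enough to $x$ stay in that neighborhood. It is *asymptotically stable* if, in addition, all orbits starting close enough to $x$ converge to $x$.

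We use the following textbook criterion [8], whose proof is recalled in Appendix B.

**Theorem 1 (Lyapunov).** *Let a mapping $\phi$ with values in $\mathbb R_+^n$ and a real function $L$ be continuous near a fixed point $x$ of $\phi$, with $L(x)=0$. If $0\le L(\phi(y))<L(y)$ for all $y\ne x$ near $x$, then $x$ is asymptotically stable.*

### B. The objective as a Lyapunov function

For every exponent, the update is exactly a rescaled gradient step, and the scaling is continuous up to the boundary of the orthant.

**Lemma 2 (Gradient form).** *Under Assumption 1, for $y$ near $x$,*

$$\phi(y)=y-R(y)^2\,\nabla J(y), \tag{5}$$

*where $R(y)$ is a diagonal matrix, continuous in $y$, with $R(x)=\sqrt\eta\,D$.*

*Proof:* The function $q(t)=(t^\eta-1)/(t-1)$, with $q(1)=\eta$, is positive and continuous on $]0,+\infty[$. By (2), equation (5) holds with

$$R_{ii}(y)=\sqrt{\frac{y_i}{p_i(y)}\;q\!\left(\frac{m_i(y)}{p_i(y)}\right)}.$$

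By (1), either $x_i=0$ or $m_i(x)=p_i(x)$. In both cases $R_{ii}(x)^2=\eta\,x_i/p_i(x)$. ■

This identity leads to the main result.

**Proposition 3.** *Let $x$ be a local minimum of $J$ satisfying Assumptions 1 and 2, and let $\eta\in\,]0,\eta^\star[$. Then, for all $y\neq x$ in a neighborhood of $x$,*

$$J(x)\le J(\phi(y))<J(y). \tag{6}$$

*Hence $J-J(x)$ is a strictly decreasing Lyapunov function, and $x$ is an asymptotically stable fixed point of $\phi$.*

Appendix A contains the proof.

The function $J-J(x)$ was considered in [1, section III-C] and set aside for two reasons: $J$ need not decrease globally, and the minimum need not be strict. Neither is an obstacle here. Only local decrease is required, and strictness follows from (6).

Assumption 2 serves only to isolate $x$ among the fixed points, and isolation is clearly necessary for asymptotic stability. The proof therefore gives a characterization: under Assumption 1 and for $\eta\in\,]0,\eta^\star[$, *a local minimum is asymptotically stable if and only if it is an isolated fixed point.*

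## IV. APPLICATION TO NMF

In supervised NMF, the update of $H$ has the form (2), so Proposition 3 applies directly.

Unsupervised NMF alternates between two blocks of variables, $y=(w,h)$. Let $\phi^w$ apply (2) to the block $w$ and leave $h$ unchanged, and define $\phi^h$ symmetrically. Let $P^w$ and $P^h$ be the corresponding diagonal blocks of $P$.

**Proposition 4.** *Let $x$ be a local minimum of $J$ satisfying Assumptions 1 and 2. If $\eta>0$ and $\eta\max(\|P^w\|,\|P^h\|)<2$, then $x$ is an asymptotically stable fixed point of $\phi^h\circ\phi^w$.*

*Proof:* Each partial update has the form (5), with the entries of $R$ in the other block set to zero. Step 1 of Appendix A, with $P^w$ or $P^h$ in place of $P$, shows that near $x$ it strictly decreases $J$ unless it fixes its argument. The composition thus strictly decreases $J$ unless both updates fix $y$. In that case $y=x$ by Step 2. Theorem 1 applies to $J-J(x)$. ■

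The scaling invariance of plain unsupervised NMF rules out Assumption 2. Proposition 4 is relevant when penalty terms remove this invariance, a case proposed for further study in [1, section VI].

## V. THE ORIGINAL LYAPUNOV FUNCTION

Under the hypotheses of Proposition 3, it is also asserted in [1, Proposition 12] that $\phi$ strictly decreases, near $x$, the function

$$V(y)=\sum_{i=1}^n\frac{p_i(x)+p_i(y)}{2}\;\frac{(y_i-x_i)^2}{x_i+y_i}, \tag{7}$$

where a term with $x_i=y_i=0$ is zero.

### A. A counterexample

Take $J(y)=\frac12\|v-Wy\|^2$ with the standard splitting:

$$W=\begin{bmatrix}1&2\\1&3\end{bmatrix},\quad v=\begin{bmatrix}1\\1\end{bmatrix},\quad p(y)=W^TWy=\begin{bmatrix}2&5\\5&13\end{bmatrix}y,\quad m(y)=W^Tv=\begin{bmatrix}2\\5\end{bmatrix}.$$

The minimum is $x=(1,0)$, where $p(x)=m(x)=(2,5)$. The Hessian is positive definite, $P=\operatorname{diag}(1,0)$ and $\eta^\star=2$. All the hypotheses therefore hold for the usual exponent $\eta=1$.

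Equation (7) gives

$$V(x+e)=5e_2+e_1^2+\tfrac12e_2(5e_1+13e_2)+O(\|e\|^3).$$

For $y=(1-4t,\,t)$ with small $t>0$, we have

$$\phi(y)-x=\left(\frac{-5t}{2-3t},\ \frac{5t}{5-7t}\right)=\left(-\tfrac52t+O(t^2),\ \ t+\tfrac75t^2+O(t^3)\right).$$

Consequently,

$$V(y)=5t+\tfrac{25}{2}t^2+O(t^3),\qquad V(\phi(y))=5t+\tfrac{27}{2}t^2+O(t^3).$$

Thus $V$ strictly *increases* at points arbitrarily close to $x$.

The gap in [1] lies in the passage from its equations (36) and (37) to (38), where two different remainders are treated as equal. This drops the term $\frac12y_i\,(p_i(\phi(y))-p_i(y))$, which at a degenerate index has the same order as the terms retained. In the example it contributes $\frac{15}{4}t^2$, against $-\frac{11}{4}t^2$ for the rest.

### B. A corrected statement

The assertion becomes true when the weights in (7) are frozen at $x$.

**Proposition 5.** *Under the hypotheses of Proposition 3, the function*

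$$\widetilde V(y)=\sum_{i=1}^n p_i(x)\,\frac{(y_i-x_i)^2}{x_i+y_i} \tag{8}$$

*satisfies $\widetilde V(\phi(y))<\widetilde V(y)$ for all $y\neq x$ near $x$. The same holds for $V$ if $p_i$ is constant for every degenerate index $i$, and in particular if there is no degenerate index.*

The proof, in Appendix C, repairs the expansion of [1]. The condition on $p_i$ holds for supervised NMF with the Kullback-Leibler divergence, which is the divergence used in the simulations of [1].

## VI. CONCLUSIONS

The asymptotic stability asserted in [1] holds under the original hypotheses, for every $\eta\in\,]0,\eta^\star[$ and with degenerate constraints allowed. It follows from the local decrease of the objective and the isolation of the fixed point, and the same argument covers alternating updates. The decrease of the function $V$ is false in general, and holds once its weights are frozen. Non-isolated minima, such as those of plain unsupervised NMF, lie outside this analysis.

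## APPENDIX

### A. Asymptotic stability

*Proof of Proposition 3:*

*Step 1: near $x$, the objective strictly decreases except at fixed points.* Let $u=R(y)\nabla J(y)$, so that $\phi(y)=y-R(y)u$ by (5). Taylor's formula gives a point $\xi$ on the segment from $y$ to $\phi(y)$ such that

$$J(\phi(y))-J(y)=-\|u\|^2+\tfrac12\,u^T\big(R(y)\,\nabla^2J(\xi)\,R(y)\big)\,u. \tag{9}$$

As $y\to x$, we have $\phi(y)\to x$ and hence $\xi\to x$. The matrix in parentheses therefore tends to $\eta P$, whose norm is less than 2. For $y$ near $x$, the right-hand side of (9) is thus negative unless $u=0$, in which case $\phi(y)=y$.

*Step 2: $x$ is the only fixed point near $x$.* Let $y$ be a fixed point close to $x$. By continuity and (3),

$$x_i>0\ \Rightarrow\ y_i>0\ \Rightarrow\ \nabla_iJ(y)=0,\qquad\quad \nabla_iJ(x)>0\ \Rightarrow\ \nabla_iJ(y)>0\ \Rightarrow\ y_i=0.$$

Together with (1) and (3), this shows that both $x$ and $y$ vanish outside $I$ and are orthogonal to both $\nabla J(x)$ and $\nabla J(y)$. By the mean value theorem, there is a point $\zeta$ on the segment from $x$ to $y$ such that

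$$0=(y-x)^T\big(\nabla J(y)-\nabla J(x)\big)=[y-x]_+^T\,[\nabla^2J(\zeta)]_+\,[y-x]_+ .$$

The matrix $[\nabla^2J(\zeta)]_+$ is positive definite by Assumption 2 and continuity. Hence $y=x$.

These two steps give $J(\phi(y))<J(y)$ for $y\ne x$ near $x$. Also $J(x)\le J(\phi(y))$, because $x$ is a local minimum and $\phi(y)\to x$ as $y\to x$. This proves (6), and Theorem 1 applies to $L=J-J(x)$. ■

### B. Lyapunov's criterion

*Proof of Theorem 1:* Let $B_r=\{y\in\mathbb R_+^n:\|y-x\|\le r\}$ be a ball on which the hypotheses hold. Take any $\varepsilon\in\,]0,r[$ small enough that $\phi(B_\varepsilon)\subset B_r$. Let $\mu>0$ be the minimum of $L$ on $\{y\in B_r:\|y-x\|\ge\varepsilon\}$. The set $U=\{y\in B_r:L(y)<\mu\}$ is a neighborhood of $x$ contained in $B_\varepsilon$, and $\phi(U)\subset U$. This gives Lyapunov stability.

Along an orbit in $U$, the values of $L$ are non-increasing and converge. Every accumulation point $z$ thus satisfies $L(\phi(z))=L(z)$, so $z=x$. By compactness, the orbit converges to $x$. ■

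### C. The corrected Lyapunov function

This part is not used in the proof of Proposition 3.

*Proof of Proposition 5:* Set

$$e=y-x,\quad d=\phi(y)-y,\quad g=\nabla J(y),\quad \sigma=\sum_{i\notin I}y_i,\quad \rho(y)=\sigma+\|e\|^2 .$$

As $y\to x$, we have $d=O(\|e\|)$ and $[g]_+=O(\|e\|)$. Let $\Delta_i$ be the variation of the $i$-th term of (8) from $y$ to $\phi(y)$.

- If $i\notin I$, the term is $p_i(x)y_i$ and $m_i(x)<p_i(x)$. Hence $\Delta_i\le-c_0y_i$ near $x$, for a constant $c_0>0$.
- If $i$ is degenerate, the term is again $p_i(x)y_i$. The formula for $R_{ii}$ gives $\Delta_i=-(\eta+o(1))\,e_ig_i$.
- If $x_i>0$, the term is $e_i^2/(2D_{ii}^2)+O(|e_i|^3)$. Hence $\Delta_i=(e_id_i+\frac12d_i^2)/D_{ii}^2+O(\|e\|^3)$, where $d_i=-(\eta D_{ii}^2+o(1))\,g_i$.

For every $i\in I$, it follows that

$$\Delta_i=-\eta\,e_ig_i+\tfrac12\eta^2D_{ii}^2\,g_i^2+o(\|e\|^2).$$

Let $A=[\nabla^2J(x)]_+$ and $z=[e]_+$. Then $[g]_+=Az+O(\sigma)+o(\|e\|)$, and

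$$\|[D]_+Az\|^2\le\|[D]_+A^{1/2}\|^2\;z^TAz=\|P\|\;z^TAz .$$

Summing over $i$ and using $\sigma\|e\|=o(\rho)$, we obtain

$$\widetilde V(\phi(y))-\widetilde V(y)\le-c_0\sigma-\eta\left(1-\tfrac12\eta\|P\|\right)z^TAz+o(\rho)\le-c\,\rho(y) \tag{10}$$

near $x$, for some $c>0$. The last inequality holds because $A$ is positive definite, $\eta\|P\|<2$ and $\|e\|^2\le\|z\|^2+\sigma^2$. This proves the first assertion.

Now suppose that $p_i$ is constant for every degenerate index. The $i$-th term of $V-\widetilde V$ is zero for such an index, is $O(\|e\|^3)$ if $x_i>0$, and is $O(\sigma\|e\|)$ if $i\notin I$. Thus $V-\widetilde V=o(\rho)$. Since $\rho(\phi(y))=O(\rho(y))$, inequality (10) gives $V(\phi(y))-V(y)\le-\frac c2\rho(y)$ near $x$. ■
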